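\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Competitive Analysis of Repeated Games\\ under Higher-Order Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an agent who minimizes his worst-case regret in a $T$-round repeated
game, knowing that his opponents' strategies survive $k$ steps of elimination
by weak dominance among pure strategies. We consider every finite $n$-player
game in which each player has at least two actions and none can guarantee his
highest payoff. Once $T$ exceeds a threshold linear in $k$, an exactly optimal
pure strategy is to play a competitive action once, then a maximin action, and
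then an endgame of $O(k)$ rounds that does not depend on $T$. This corrects and
extends Tennenholtz's folk theorem, which concerns two players, $k=1$, and games
with a large gap between the two highest payoffs. For mixed strategies the
optimal regret is $\gamma T-\delta\log_2\log_2T+O(k+1)$, with explicit
constants $\gamma$ and $\delta$ of the one-shot game. All implicit constants
depend only on that game.
\end{abstract}

\section{Introduction}

The regret of an agent is the difference between the payoff of a best reply to
his environment and the payoff he actually receives. A strategy is
\emph{competitive} if its worst-case regret is minimal. Tennenholtz \cite{Ten}
proposed that, when the environment consists of other agents, the worst case be
taken only over their undominated strategies. He called the resulting
strategies \emph{rationally competitive}.

His main result \cite[Theorem 5.1]{Ten} is a folk theorem for repeated games.
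It concerns two-player games with distinct non-negative payoffs, in which each
player's highest payoff is at least twice his second highest. It recommends the
competitive action of the one-shot game in every round but the last, and the
rationally competitive action in the last round. The underlying insight is that
almost any early move of an opponent is rational, since he may hope to be
rewarded for it later.

The insight is sound, but the recommendation is not. For example, suppose that
a risky action pays 8 or 0 and a safe action pays 3 or 2, according to the
opponent's choice. The risky action is competitive, since its regret is 2
rather than 5. After the first round, however, the agent must fear that another
opening would have earned him 8 in all later rounds. He can no longer affect
this benchmark, and so he should raise the payoff that he can guarantee. This
calls for the safe action. We turn this into a counterexample in Claim
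\ref{counter}.

In this paper we find an optimal strategy, and we do so in a much wider
setting. We allow any number of players and any order $k$ of rationality, and
we need no gap between payoffs. We assume only that each player has at least
two actions and cannot guarantee his highest payoff. For all sufficiently long
horizons we obtain an optimal pure strategy and its exact regret. For mixed
strategies we obtain the optimal regret up to an additive term that does not
depend on the horizon. The main tool is a structure theorem: $k$ steps of
elimination restrict the course of play only in the last $O(k)$ rounds.

Regret against \emph{unrestricted} opponents has been studied by Halpern and
Pass \cite{HP}, whose examples include the repeated prisoner's dilemma, and in
games on graphs by Filiot, Le Gall and Raskin \cite{FLR} and by Hunter, P\'erez
and Raskin \cite{HPR}. From this line of work we take the idea of comparing the
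best and the worst continuation at the first round in which two strategies
differ. Similar comparisons characterize undominated strategies in games on
graphs \cite{Ber,BPRS,BGRS}. Our Claim \ref{agree} builds on them and on the
reward argument of \cite{Ten}. The new difficulty is that rewards and
punishments must themselves survive elimination. An endgame of bounded length
also appears in the equilibrium folk theorem of Beno\^{\i}t and Krishna
\cite{BK}. Finally, it is known that opponents who react to the history can
force linear regret even on an agent who randomizes \cite{ADT,SZ,LO,LOYZ}. We
give the leading and the second-order term for each game in our class, and show
that rationality of any fixed order changes neither of them. The repeated
squaring behind the second-order term is similar to a device of Kleinberg and
Leighton \cite{KL} for posted prices.

Section 2 gives the model and the counterexample. Section 3 proves the
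structure theorem, and Section 4 derives the folk theorem from it. Section 5
treats mixed strategies, first against arbitrary opponents and then against
rational ones.

\section{Repeated games}

A game $G$ has $n\ge2$ players. Player $j$ has a finite set $A_j$ of actions and
a payoff function $U_j$ on action profiles. We write $A_{-j}$ for the set of
action profiles of the other players, and put
\[
h_j=\max U_j,\qquad v_j=\max_{a\in A_j}\min_{b\in A_{-j}}U_j(a,b),
\]
\[
g_j=h_j-v_j,\qquad D_j=h_j-\min U_j .
\]
An action attaining $v_j$ is a \emph{maximin} action. The \emph{loss} of $j$ in
a round is $h_j$ minus his payoff. It lies in $[0,D_j]$, and the others can
answer any action of $j$ so that he loses at least $g_j$.

\begin{definition}
The game $G$ is \emph{non-degenerate} if $|A_j|\ge2$ and $g_j>0$ for every $j$.
In this case $\kappa\ge1$ denotes the least integer such that
$D_j\le\kappa g_j$ for every $j$.
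\end{definition}

All games below are non-degenerate. If each player has at least two actions,
then distinct payoffs imply non-degeneracy, and the hypotheses of
\cite[Theorem 5.1]{Ten} imply in addition that $\kappa\le2$.

In the repeated game $G^T$ the game $G$ is played for $T$ rounds and payoffs
are added. As in \cite{Ten}, a strategy of $j$ chooses an action as a function
of the past actions of the others. Strategies are pure unless we say otherwise.
The game $G^0$ has one empty strategy for each player, and payoff 0.

A \emph{history} $x$ is a sequence of action profiles, and $|x|$ is its length.
A strategy $s$ of $j$ is \emph{consistent} with $x$ if it prescribes all the
actions of $j$ in $x$. Its continuation after $x$ is then a strategy $s|x$ in
$G^{T-|x|}$. We use the same terms for profiles of strategies.

A strategy $s'$ is \emph{at least as good} as $s$ against a set $Q$ of opposing
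profiles if $U_j(s',q)\ge U_j(s,q)$ for all $q\in Q$. It \emph{dominates} $s$
against $Q$ if, in addition, one of these inequalities is strict.

\begin{definition}
Let $\Rat^0_j(T)$ be the set of all strategies of $j$ in $G^T$. For $k\ge1$,
let $\Rat^k_j(T)$ consist of the members of $\Rat^{k-1}_j(T)$ that no member of
$\Rat^{k-1}_j(T)$ dominates against
$\Rat^{k-1}_{-j}(T)=\prod_{j'\ne j}\Rat^{k-1}_{j'}(T)$. Its members are the
strategies of \emph{order} $k$.
\end{definition}

\begin{definition}
Fix a player $i$, called the \emph{agent}. For a strategy $\sigma$ of $i$ in
$G^T$ let
\[
\Reg^k_T(\sigma)=\max_{q\in\Rat^k_{-i}(T)}
\Bigl[\max_{\sigma'}U_i(\sigma',q)-U_i(\sigma,q)\Bigr].
\]
A strategy is \emph{$k$-competitive} if it minimizes $\Reg^k_T$ among all pure
strategies. A \emph{competitive action} is a $0$-competitive strategy of $G^1$.
\end{definition}

The cases $k=0$ and $k=1$ are Definitions 3.1 and 4.2 of \cite{Ten}, applied to
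$G^T$. For repeated games, \cite{Ten} asks for optimality both in $G^T$ and in
each of its subgames. We return to that requirement in Claim \ref{readings}.
The next fact is standard.

\begin{claim}\label{basic}
Let $k\ge1$.
(a) For every strategy $s$ of $j$, some member of $\Rat^k_j(T)$ is at least as
good as $s$ against $\Rat^{k-1}_{-j}(T)$.
(b) No strategy of any order dominates a member of $\Rat^k_j(T)$ against
$\Rat^{k-1}_{-j}(T)$.
\end{claim}

\begin{proof}
Some member of $\Rat^{k-1}_j(T)$ is at least as good as $s$ against
$\Rat^{k-1}_{-j}(T)$. For $k=1$ this is $s$ itself. For $k>1$ it follows by
induction, as the opposing sets decrease. Dominance is a strict partial order
on a finite set, so we can pass to an undominated member. This proves (a). For
(b), apply (a) to the dominating strategy. This gives a dominating strategy in
$\Rat^{k-1}_j(T)$, which is impossible.
\end{proof}

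\begin{claim}\label{counter}
There is a game satisfying the hypotheses of \cite[Theorem 5.1]{Ten} in which,
for $T=2$, the strategy recommended there is not $1$-competitive.
\end{claim}

\begin{proof}
Each player has actions $R$ and $S$. With his own action written first, his
payoffs are
\[
U(R,R)=8,\quad U(R,S)=0,\quad U(S,R)=3,\quad U(S,S)=2 .
\]
(To make payoffs distinct across players too, add $1/2$ to those of the
opponent.) Neither action is dominated, and $R$ is the only competitive action.
So the recommendation is to play $R$ twice.

Let $q$ be the opponent's strategy that opens with $S$ and then plays the
action that the agent did not play in round 1. We check that $q$ is
undominated. Consider the agent who opens with $S$, and then plays $R$ exactly
when the opponent opened with $S$. Against him $q$ earns 10, while any strategy
that opens with $R$ earns at most 2. Any other strategy that opens with $S$
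differs from $q$ in round 2 after some history, and it is worse than $q$
against a suitable action there.

Against $q$, playing $R$ twice earns 0, and playing $S$ and then $R$ earns 10.
So the recommended strategy has regret at least 10. Now let the agent play $R$
and then $S$, against any opponent. A reply that opens with $R$ gains at most 5
over him. A reply that opens with $S$ gains at most $2+(8-2)=8$. Hence his
regret is at most 8.
\end{proof}

\section{Rational strategies in repeated games}

Regret compares two plays against the same opponents. We therefore need to know
which pairs of plays a single rational strategy can produce. Two histories of
the same length $t$ form a \emph{fork for $j$} if they first differ in a round
earlier than $t$, and the action of $j$ in that round is the same in both.

\begin{definition}
Property $P(k,L)$ holds if the following are true for every $T\ge L$, every
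player $j$, and every history $x$ of length $T-L$.
\begin{description}
\item[(R)] If $s\in\Rat^k_j(T)$ is consistent with $x$, then
$s|x\in\Rat^k_j(L)$.
\item[(E)] For every $p\in\Rat^k_j(L)$, some $s\in\Rat^k_j(T)$ is consistent
with $x$ and has $s|x=p$. If $x,y$ form a fork for $j$ and $p'\in\Rat^k_j(L)$,
then $s$ can be chosen to be consistent also with $y$, with $s|y=p'$.
\end{description}
\end{definition}

\begin{theorem}\label{structure}
In every non-degenerate game, $P(k,L)$ holds for all $k\ge0$ and
$L\ge4\kappa k$.
\end{theorem}

In particular, every history of length $T-4\kappa k$ is played by some profile
of order $k$. The proof uses the following claim.

\begin{claim}\label{agree}
Let $m\ge1$ and assume $P(m-1,K)$. Let $s$ be a strategy of $j$ in $G^T$, and
let $0\le t<T-K$. Assume that:
\begin{enumerate}
\item[(i)] $s|y\in\Rat^m_j(K)$ for every history $y$ of length $T-K$ consistent
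with $s$;
\item[(ii)] every history $z$ consistent with $s$ with $|z|<t$ has an extension
of length $T-K$, consistent with $s$, in whose $r=T-K-|z|$ added rounds $j$
loses less than $(r-1)g_j$ in total.
\end{enumerate}
Then every strategy $s'$ that is at least as good as $s$ against
$\Rat^{m-1}_{-j}(T)$ agrees with $s$ in the first $t$ rounds.
\end{claim}

\begin{proof}
Otherwise there is a history $z$ with $|z|<t$, consistent with both strategies,
at which they act differently. Let $y$ be its extension from (ii), and note that
$r\ge2$. Build an extension $y'$ of $z$ of the same length, consistent with
$s'$, as follows. In the first added round the others act as in $y$. In each of
the next $r-1$ rounds they make $j$ lose at least $g_j$. Then $j$ earns strictly
more along $y$ than along $y'$.

By (i) and Claim \ref{basic}(b), some $p\in\Rat^{m-1}_{-j}(K)$ satisfies
$U_j(s|y,p)\ge U_j(s'|y',p)$. The histories $y,y'$ form a fork for every player
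other than $j$. By (E), some $q\in\Rat^{m-1}_{-j}(T)$ is consistent with both
and continues with $p$ after each of them. Then $U_j(s,q)>U_j(s',q)$, a
contradiction.
\end{proof}

The same continuation $p$ is used after both histories. Hence the advantage of
$s$ does not have to outweigh the payoffs of the last $K$ rounds. This is what
keeps the bound of Theorem \ref{structure} linear in $k$.

\begin{proof}[Proof of Theorem \ref{structure}]
We use induction on $k$. For $k=0$, (R) is trivial. Property (E) holds because
$j$ can tell the two histories of a fork apart once they have separated. Let
$k\ge1$ and $K=4\kappa(k-1)$. The induction hypothesis gives $P(m,L)$ for all
$m<k$ and $L\ge K$. Fix a player $j$ and an action profile $c$ with
$U_j(c)=h_j$.

\medskip\noindent\emph{Step 1: (R) holds at order $k$ for every $L\ge K$.}
Let $s\in\Rat^k_j(T)$ be consistent with a history $x$ of length $T-L$. By
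induction, $s|x\in\Rat^{k-1}_j(L)$. Suppose that some $p$ dominates $s|x$
against $\Rat^{k-1}_{-j}(L)$. Let $s'$ be $s$ with its continuation after $x$
replaced by $p$. Against profiles inconsistent with $x$, the strategies $s$ and
$s'$ produce the same play. By $P(k-1,L)$, the continuations of the profiles in
$\Rat^{k-1}_{-j}(T)$ that are consistent with $x$ are exactly the members of
$\Rat^{k-1}_{-j}(L)$. So $s'$ dominates $s$ against $\Rat^{k-1}_{-j}(T)$,
contrary to Claim \ref{basic}(b).

\medskip\noindent\emph{Step 2: for every $M>K$ there is $o_M\in\Rat^k_j(M)$
that plays $c_j$ in the first $M-K-1$ rounds, whatever the others do.}
Let $s$ play $c_j$ for $M-K$ rounds and then follow a fixed member of
$\Rat^k_j(K)$. Let $o_M$ be given by Claim \ref{basic}(a) for $s$. The others
can keep the loss of $s$ at zero up to round $M-K$ by playing $c_{-j}$. So
Claim \ref{agree} applies with $m=k$ and $t=M-K-1$.

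\medskip\noindent\emph{Step 3: (E) holds at order $k$ for every
$L\ge K+4\kappa$.}
If only one history is given, put $y=x$ and $p'=p$. Define $s$ as follows. At a
proper prefix of $x$ or $y$ it acts as that history prescribes. It continues
with $p$ after $x$, and with $p'$ after $y$. If the history first ceases to be a
prefix of either $x$ or $y$ after round $t\le T-L$, then $s$ continues with
$o_{T-t}$. By Step 1, the continuations of $s$ after all consistent histories of
length $T-L$ or $T-K$ have order $k$.

We check condition (ii) of Claim \ref{agree} for $t=T-L$. Let $z$ be consistent
with $s$, with $|z|<T-L$. The others can lead the play off both $x$ and $y$
within two rounds, and no later than round $T-L$. Indeed, unless $z$ is the
longest common prefix of a fork, at most one profile in $A_{-j}$ keeps the play
on $x$ or $y$, and $|A_{-j}|\ge2$. If $z$ is that prefix, then $|z|\le T-L-2$,
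and the others first follow $x$ for one round.

After that, let the others play $c_{-j}$ up to round $T-K$. By Step 2, player
$j$ can incur a loss only in the at most two rounds just described and in round
$T-K$. His loss is thus at most $3D_j\le3\kappa g_j$. Since
$r-1\ge L-K\ge4\kappa$, condition (ii) holds.

We now show by induction on $m=0,\ldots,k$ that $s\in\Rat^m_j(T)$. Let $m\ge1$,
and suppose that $s'$ dominates $s$ against $\Rat^{m-1}_{-j}(T)$. By Claim
\ref{agree}, the two strategies agree in the first $T-L$ rounds. Choose
$q\in\Rat^{m-1}_{-j}(T)$ against which $s'$ is strictly better, and let $z$ be
the first $T-L$ rounds of the two plays. Then $s'|z$ is strictly better than
$s|z$ against $q|z$, and $q|z\in\Rat^{m-1}_{-j}(L)$ by (R).

Since $s|z\in\Rat^m_j(L)$, Claim \ref{basic}(b) gives
$q'\in\Rat^{m-1}_{-j}(L)$ against which $s|z$ is strictly better than $s'|z$.
By (E) at order $m-1$, some profile in $\Rat^{m-1}_{-j}(T)$ is consistent with
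$z$ and continues with $q'$. Against it $s$ is strictly better than $s'$, a
contradiction.
\end{proof}

The bound $4\kappa k$ is optimal up to a constant factor.

\begin{claim}\label{tight}
For every $\kappa\ge3$ there is a two-player game with parameter $\kappa$ in
which, for every $k$, property $P(k,L)$ fails whenever $L<(\kappa-2)k$.
\end{claim}

\begin{proof}
Each player may \emph{give} or \emph{keep}. Giving costs him $\kappa-1$ and pays
the other player 1, and keeping has no effect. Thus $g_j=1$ and $D_j=\kappa$. We
show by induction that if both players use strategies of order $k$, then nobody
gives in the last $(\kappa-2)k$ rounds. This contradicts (E) for a history in
which someone gives in round $T-L$.

The case $k=0$ is empty. Suppose that $s$ and $q$ have order $k+1$, and that in
their play $s$ gives at a history $z$ with $T-|z|\le(\kappa-2)(k+1)$. Let $q'$
be any opposing strategy of order $k$ consistent with $z$; one example is $q$.
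By induction, in the play of $s$ and $q'$ the opponent gives at most $\kappa-2$
times after $z$. So $s$ earns at most $-1$ after $z$, whereas keeping from $z$
onward earns at least 0. This modification of $s$ dominates $s$ against the
strategies of order $k$, contrary to Claim \ref{basic}(b).
\end{proof}

\section{Competitive strategies against rational agents: a folk theorem}

From now on $U,h,v,g,D$ refer to the agent $i$, and we write $A=A_i$ and
$B=A_{-i}$. Put
\[
\rho(a,b)=\max_{a'\ne a}U(a',b)-U(a,b),\qquad
\rho(a)=\max_{b}\rho(a,b),\qquad \rho=\min_a\rho(a).
\]
The one-shot regret of $a$ is $\max\{0,\rho(a)\}$. We have $\rho(a)<0$ only if
$a$ is strictly dominant, and then $\rho(a')>0$ for all $a'\neq a$. So the
competitive actions are exactly the minimizers of $\rho(a)$. For a fixed $k$,
and with $q$ ranging over $\Rat^k_{-i}(T)$, let
\[
W_T(\sigma)=\min_qU(\sigma,q),\qquad V_T=\max_\sigma W_T(\sigma),\qquad
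H_T=\max_{\sigma,q}U(\sigma,q).
\]

\begin{theorem}\label{folk}
Let $G$ be non-degenerate, $k\ge1$, $L=4\kappa k$, and $T\ge L+\kappa+2$. The
following strategy $\sigma^*$ is $k$-competitive in $G^T$:
\begin{enumerate}
\item In round 1, play a competitive action of $G$.
\item In rounds $2,\ldots,T-L$, play a maximin action of $G$.
\item In the last $L$ rounds, follow a strategy of $G^L$ that attains $V_L$.
\end{enumerate}
Its regret is exactly
\[
\rho+(T-L-1)(h-v)+H_L-V_L .
\]
Conversely, every $k$-competitive strategy opens with a competitive action, and
plays a maximin action in round 2 after at least one opening of the opponents.
\end{theorem}

We first derive a recursion for the regret of an arbitrary strategy.

\begin{claim}\label{rec}
Let $L=4\kappa k$. Let $\sigma$ be a strategy in $G^T$ that opens with $a$, and
let $\sigma_b=\sigma|(a,b)$. If $T\ge L+1$, then
\begin{equation}\label{values}
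\begin{gathered}
W_T(\sigma)=\min_b\,[U(a,b)+W_{T-1}(\sigma_b)],\\
V_T=v+V_{T-1},\qquad H_T=h+H_{T-1}.
\end{gathered}
\end{equation}
If $T\ge L+2$, then
\begin{equation}\label{regret}
\Reg^k_T(\sigma)=\max_b\,\max\bigl\{\rho(a,b)+H_{T-1}-W_{T-1}(\sigma_b),\
\Reg^k_{T-1}(\sigma_b)\bigr\}.
\end{equation}
\end{claim}

\begin{proof}
Consider any first round $(a',b)$. By $P(k,T-1)$, the continuations after it of
the profiles in $\Rat^k_{-i}(T)$ that open with $b$ are exactly the members of
$\Rat^k_{-i}(T-1)$. This gives (\ref{values}). It also gives
$\Reg^k_T(\sigma)\ge\Reg^k_{T-1}(\sigma_b)$ for every $b$.

Let $q\in\Rat^k_{-i}(T)$ open with $b$. A reply to $q$ that opens with $a$ gains
at most $\Reg^k_{T-1}(\sigma_b)$ over $\sigma$. Any other reply gains at most
$\rho(a,b)+H_{T-1}-W_{T-1}(\sigma_b)$. It remains to show that this last amount
is attained for every $b$.

Choose $a'\ne a$ attaining $\rho(a,b)$. Choose $q^1$ attaining
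$W_{T-1}(\sigma_b)$, and a pair $(\sigma^2,q^2)$ attaining $H_{T-1}$. Let
$\bar x$ and $\bar y$ be the first $T-1-L$ rounds of the plays of
$(\sigma_b,q^1)$ and $(\sigma^2,q^2)$. By (R), the profiles $q^1|\bar x$ and
$q^2|\bar y$ belong to $\Rat^k_{-i}(L)$. The histories $x=(a,b)\bar x$ and
$y=(a',b)\bar y$ have length $T-L\ge2$, and they form a fork for every opponent.
By (E), some $q\in\Rat^k_{-i}(T)$ is consistent with both and has
$q|x=q^1|\bar x$ and $q|y=q^2|\bar y$. Against $q$, the strategy $\sigma$ earns
$U(a,b)+W_{T-1}(\sigma_b)$, while $a'$ followed by $\sigma^2$ earns
$U(a',b)+H_{T-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
Put $\Delta_r=H_r-V_r$. By (\ref{values}), $\Delta_r=\Delta_L+(r-L)g$ for
$r\ge L$. So the value in the theorem is $\rho+\Delta_{T-1}$.

Let $\sigma$ be any strategy, let $a$ be its opening, and choose $b$ with
$\rho(a,b)=\rho(a)$. By (\ref{regret}),
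\begin{equation}\label{lower}
\Reg^k_T(\sigma)\ge\rho(a)+H_{T-1}-W_{T-1}(\sigma_b)\ge\rho+\Delta_{T-1}.
\end{equation}

For $r\ge L$, let $\pi_r$ play the maximin action for $r-L$ rounds and then
follow the strategy attaining $V_L$. By (\ref{values}), $W_r(\pi_r)=V_r$, and
hence $\Reg^k_r(\pi_r)\le\Delta_r$. By (\ref{regret}),
\[
\Reg^k_T(\sigma^*)=\max\{\rho+\Delta_{T-1},\ \Reg^k_{T-1}(\pi_{T-1})\}.
\]
If $\rho\ge0$, this equals $\rho+\Delta_{T-1}$. If $\rho<0$, the competitive
action is strictly dominant, so it is also the only maximin action, and
$\sigma^*=\pi_T$. Applying (\ref{regret}) at the horizons $T,T-1,\ldots,L+2$
gives
\[
\Reg^k_T(\sigma^*)\le\max\{\rho+\Delta_{T-1},\ \Delta_{L+1}\}.
\]
The first term is at least the second, since
$\rho+(T-L-2)g\ge-D+\kappa g\ge0$. In both cases $\sigma^*$ meets the bound
(\ref{lower}).

Finally, if $\sigma$ is $k$-competitive, then equality holds throughout
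(\ref{lower}). So $\rho(a)=\rho$ and $W_{T-1}(\sigma_b)=V_{T-1}$. By
(\ref{values}), the second equality forces $\sigma_b$ to open with a maximin
action.
\end{proof}

We can now say what remains of the recommendation of \cite{Ten}. Outside the
endgame it is right for an agent who chooses only the current action and treats
his later behavior as fixed, and this needs no gap between payoffs. As a plan
for the whole game it can be far from optimal.

\begin{claim}\label{readings}
Let $k\ge1$ and $L=4\kappa k$.
\begin{enumerate}
\item[(a)] Let $T\ge L+2$ and let $\pi$ be any strategy in $G^{T-1}$. Among the
strategies ``play $a$, then follow $\pi$'', every competitive action $a$
minimizes $\Reg^k_T$.
\item[(b)] Let $T\ge L+\kappa+2$. The regret of a strategy that plays a fixed
action $a$ in rounds $1,\ldots,T-1$ exceeds the optimum by at least
$(T-L-1)(v-\min_bU(a,b))$.
\item[(c)] Let $T\ge L+\kappa+3$. If no action is both competitive and maximin,
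then no strategy is $k$-competitive in $G^T$ and in all its subgames.
\end{enumerate}
\end{claim}

\begin{proof}
In (a), the right side of (\ref{regret}) depends on $a$ only through $\rho(a)$,
and is non-decreasing in it. In (b), equation (\ref{values}) gives
$W_{T-1}(\sigma_b)\le(T-L-1)\min_{b'}U(a,b')+V_L$, and we substitute this in
(\ref{lower}). In (c), apply the converse part of Theorem \ref{folk} at the
horizons $T$ and $T-1$. After some opening, the action of round 2 would have to
be both maximin and competitive.
\end{proof}

The gap assumed in \cite{Ten} does have a use. If the agent has at least four
actions, it shortens the endgame to one round.

\begin{claim}\label{gap}
Let $n=2$, $k=1$ and $|A|\ge4$. Suppose that the payoffs of the opponent $j$ are
distinct and non-negative, and that $h_j\ge2\,sh_j$, where $sh_j$ is his second
highest payoff. Then Theorem \ref{folk} holds with $L=1$. In the last round the
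agent plays a maximin action against the opponent's undominated actions.
\end{claim}

\begin{proof}
The proofs of Claim \ref{rec} and Theorem \ref{folk} need only (R) and (E) for
the opponent, at order 1 and for all $L\ge1$. Step 1 in the proof of Theorem
\ref{structure} gives (R), as $K=0$.

For (E), define $s$ as in Step 3, taking $o_M$ to be ``always $c_j$''. A
strategy that first departs from $o_M$ at some history is strictly worse against
an agent who leads to that history and then always plays $c_i$. So $o_M$ is
undominated. For the same reason, a strategy $s'$ that dominates $s$ cannot
first depart from $s$ after the play has left $x$ and $y$.

Suppose that $s'$ first departs from $s$ at a proper prefix of $x$ or $y$. There
the agent has an action other than $c_i$ that leads off both $x$ and $y$. Let
him play it, and let $r\ge1$ be the number of later rounds. He sees whether $s$
or $s'$ was used. From the departure onward he can therefore give $s$ at least
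$rh_j$, and hold $s'$ to at most $sh_j+rv_j$. Each action of $j$ has at least
four distinct payoffs, so $v_j<sh_j$, and hence
$r(h_j-v_j)>h_j-sh_j\ge sh_j$. This contradicts dominance. So $s'$ agrees with
$s$ in the first $T-L$ rounds, and the rest of Step 3 applies.
\end{proof}

The analysis also covers different games in different rounds, the setting of
\cite[Theorem 5.2]{Ten}.

\begin{theorem}\label{seq}
Let non-degenerate games $G_1,\ldots,G_T$ with the same players be played in
this order. Let $\kappa$ be an integer with $D_j(G_t)\le\kappa g_j(G_{t'})$ for
all $j,t,t'$. Let $k\ge1$, $L=4\kappa k$ and $T\ge L+2$, and suppose that the
agent has no strictly dominant action in $G_1$. Then the following strategy is
$k$-competitive. Play a competitive action of $G_1$, then maximin actions of
$G_2,\ldots,G_{T-L}$, and then a strategy that maximizes the worst payoff
against opponents of order $k$ in the game formed by the last $L$ rounds.
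\end{theorem}

\begin{proof}
Read $G^r$, for $r\le T$, as the game formed by the last $r$ rounds. Measure the
loss in each round from the highest payoff of that round's game, and let the
profile $c$ depend on the round accordingly. Put $D_j=\max_tD_j(G_t)$ and
$g_j=\min_tg_j(G_t)$. The proof of Theorem \ref{structure} uses only the
following facts about a round: $|A_{-j}|\ge2$, the loss lies in $[0,D_j]$, it
vanishes at $c$, and the others can make it at least $g_j$. So that proof is
unchanged. Claim \ref{rec} follows as before, with $U,h,v,\rho$ taken from the
first of the remaining games. By assumption $\rho\ge0$ in $G_1$, so that case of
the proof of Theorem \ref{folk} applies. It needs only $T\ge L+2$.
\end{proof}

\section{Mixed strategies in repeated games}

We return to $G^T$, and let the agent use a probability distribution $\mu$ over
his strategies. We define $\Reg^k_T(\mu)$ as before, with the expected payoff
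$U(\mu,q)$. The sets $\Rat^k$ are unchanged. Logarithms are to base 2.

Let $\bar v$ be the largest expected payoff that a mixed action guarantees in
$G$, and put $\gamma=h-\bar v$. We have $\gamma>0$, since otherwise every action
in the support of an optimal mixed action would guarantee $h$. Fix $(a^*,b^*)$
with $U(a^*,b^*)=h$, and put
\[
\delta=h-\max_{a\ne a^*,\ b\in B}U(a,b).
\]
Thus $\delta$ is the difference between the two largest row maxima of the
agent's payoff matrix.

\subsection{Arbitrary opponents}

\begin{theorem}\label{mixed}
For every non-degenerate game $G$ and all $T\ge4$,
\[
\min_\mu\Reg^0_T(\mu)=\gamma T-\delta\log\log T+O(1),
\]
where the implicit constant depends only on $G$.
\end{theorem}

\begin{proof}
By the minimax theorem, there is a distribution $\alpha$ on $A$ whose expected
loss is at most $\gamma$ against every $b$. There is also a distribution $\beta$
on $B$ against which every action has expected loss at least $\gamma$.

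\medskip\noindent\emph{Lower bound.}
We construct a random profile of the opponents. Choose $(a^\circ,b^\circ)$ with
$a^\circ\ne a^*$ and loss $\delta$. Divide the positive integers into
consecutive blocks of lengths $n_p=2^{2^p+1}$, $p=1,2,\ldots$. In each block $p$
draw a round $t_p$ uniformly and independently. The \emph{secret play} is
$(a^\circ,b^\circ)$ in the rounds $t_p$, and $(a^*,b^*)$ in all other rounds.
The opponents follow it as long as the agent has done so in all earlier rounds.
After his first mistake they play independent samples from $\beta$, drawn in
advance.

At most $\lceil\log\log T\rceil$ blocks meet $\{1,\ldots,T\}$. So a best reply
loses at most $\delta\lceil\log\log T\rceil$.

Fix a pure strategy $\sigma$ and a block $p$ that ends by round $T$. Condition
on values of $t_1,\ldots,t_{p-1}$ for which $\sigma$ makes no mistake before
block $p$. To avoid a mistake in block $p$, the round $t_p$ must be the first
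round of the block in which $\sigma$ would leave $a^*$ if it kept observing
$b^*$. This has probability at most $1/n_p$. So the expected number of rounds
that are not preceded by a mistake is at most
\[
\sum_{p\ge1}\frac{n_p}{n_1\cdots n_{p-1}}=\sum_{p\ge1}2^{4-p}=16 .
\]
In every other round the conditional expected loss is at least $\gamma$.
Averaging over $\sigma$ and over the opponents' profile gives, for every $\mu$,
\[
\Reg^0_T(\mu)\ge\gamma(T-16)-\delta\lceil\log\log T\rceil .
\]

\medskip\noindent\emph{Upper bound.}
Let $m\ge2|A|$ be a power of two, and choose an integer $u_0\ge1$ with
$2^{2^{u_0}}\ge m$. For $u\ge u_0$ and $l\ge0$ put $N_{u,l}=2^{2^{u+l}}/m$,
which is a positive integer.

The agent draws independent integers $u\ge u_0$, $p\ge0$ and $e\ge0$, with
probabilities $2^{u_0-u-1}$, $2^{-p-1}$ and $2^{-e-1}$. For each $l=1,\ldots,p$
he then draws, independently, a uniform round in $\{1,\ldots,N_{u,l-1}\}$ and a
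uniform action. He begins by \emph{exploring}. In a round that was drawn he
plays the action drawn with it (the first one, if there are several), and in
other rounds he plays $a^*$. He stops exploring once $a^*$ has given him a
positive loss $e+1$ times. From then on he plays independent samples from
$\alpha$.

Fix a profile $q$ of the opponents, and let $X$ be the number of exploring
rounds. The loss while exploring is at most $D(p+e+1)$, whose expectation is
$3D$. So the agent's expected loss is at most $3D+\gamma(T-\mathbb EX)$.

Consider the play of a best reply to $q$. Let $t_1<\cdots<t_d$ be the rounds in
which it does not play $a^*$. Let $f$ be the number of rounds in which it plays
$a^*$ and has a positive loss. Its total loss is at least $\delta d+\eta f$,
where $\eta$ is the agent's least positive loss in $G$. Now put
$u=\lfloor\log\log T\rfloor-d$. The regret against $q$ is at most
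\[
\gamma T-\delta\lfloor\log\log T\rfloor+3D+
\bigl(\delta u-\eta f-\gamma\,\mathbb EX\bigr).
\]
We must bound the term in parentheses from above by a constant. This is
immediate if $u<u_0$ or $\eta f\ge\delta u$, so assume neither.

Put $t_{d+1}=T+1$. Since $N_{u,d}\le T$, there is a least $p\in\{0,\ldots,d\}$
with $t_{p+1}>N_{u,p}$. Then $t_l\le N_{u,l-1}$ for $1\le l\le p$. Consider the
event that the agent draws this $u$, this $p$, the value $e=f$, and the rounds
$t_1,\ldots,t_p$ together with the best reply's actions in them. Its probability
is at least
\[
2^{-u-f-2}\prod_{l=0}^{p-1}\frac1{2|A|N_{u,l}}
\ \ge\ 2^{-u-f-2}\prod_{l=0}^{p-1}2^{-2^{u+l}}
\ =\ \frac{2^{2^u-u-f-2}}{mN_{u,p}} .
\]
On this event the agent reproduces the play of the best reply for the first
$N_{u,p}\le T$ rounds, and he explores in all of them. Since $f<\delta u/\eta$,
it follows that
\[
\delta u-\eta f-\gamma\,\mathbb EX\le
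\delta u-\frac{\gamma}{m}\,2^{2^u-(1+\delta/\eta)u-2}.
\]
The right side tends to $-\infty$ as $u\to\infty$. So it is bounded above by a
constant that depends only on $G$.
\end{proof}

\subsection{Rational opponents}

The opponents used in the lower bound need not be rational. We now show that any
opponents can be imitated by rational ones, at a cost that does not depend on
the horizon.

\begin{theorem}\label{worth}
For every non-degenerate game $G$ there is a constant $C$ such that, for all
$k\ge1$, all $T$, and every pure or mixed strategy $\mu$,
\[
\Reg^0_T(\mu)-Ck\ \le\ \Reg^k_T(\mu)\ \le\ \Reg^0_T(\mu).
\]
Consequently, for $T\ge4$,
\[
\min_\mu\Reg^k_T(\mu)=\gamma T-\delta\log\log T+O(k).
\]
\end{theorem}

\begin{proof}
Only the first inequality needs proof. Put $K=4\kappa(k-1)$ and
$\lambda(r)=\lceil3\log r\rceil$. Choose $r_0\ge2$, depending only on $\kappa$,
such that $\kappa\lambda(r)<r-1$ for all $r\ge r_0$. Regrets lie in $[0,DT]$, so
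we may assume $T>K+r_0$.

For $r_0\le r\le T-K$, \emph{window} $r$ consists of the $\lambda(r)$ rounds
that follow round $T-K-r$. It ends before round $T-K$. Let $w$ be a sequence of
$T$ independent uniform actions of the agent. A window is \emph{matched} if the
agent's actions in it agree with $w$.

Let $q$ be any profile of the opponents. For each opponent $j$, fix an action
profile $c^j$ with payoff $h_j$, and define $s_j$ as follows. In the first $T-K$
rounds it follows $q_j$ until some window has been matched, and plays $c^j_j$
afterwards. In the last $K$ rounds it follows a fixed member of $\Rat^k_j(K)$.

Consider a history of length $T-K-r$ consistent with $s_j$, where $r\ge r_0$.
Extend it by letting the agent match window $r$, and then letting all players
other than $j$ play according to $c^j$. In the $r$ added rounds $j$ loses at
most $\lambda(r)D_j<(r-1)g_j$. Property $P(k-1,K)$ holds by Theorem
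\ref{structure}. So Claims \ref{basic}(a) and \ref{agree} give a strategy
$q^w_j\in\Rat^k_j(T)$ that agrees with $s_j$ in the first $T-K-r_0$ rounds.

Fix a pure strategy $\sigma$ of the agent. Its play against $q$ does not depend
on $w$. So this play matches window $r$ with probability at most
$2^{-\lambda(r)}\le r^{-3}$. The play of $\sigma$ against $q^w$ coincides with
it until a window has been matched or round $T-K-r_0$ has ended. The expected
number of rounds in which the two plays differ is therefore at most
\[
K+r_0+\sum_{r\ge2}r\cdot r^{-3}\le K+r_0+1 .
\]
Hence $|\mathbb E\,U(\sigma,q^w)-U(\sigma,q)|\le D(K+r_0+1)$ for every $\sigma$.
By averaging, the same holds for $\mu$.

Now choose $q$ and a best reply $\sigma'$ to it that attain $\Reg^0_T(\mu)$.
Every $q^w$ belongs to $\Rat^k_{-i}(T)$, so
\[
\Reg^k_T(\mu)\ge\mathbb E\,[U(\sigma',q^w)-U(\mu,q^w)]
\ge\Reg^0_T(\mu)-2D(K+r_0+1).
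\]
We may take $C=2D(4\kappa+r_0+1)$.
\end{proof}

The linear dependence on $k$ cannot be improved in general. Take the game of
Claim \ref{tight} with $T=(\kappa-2)k$. By Claim \ref{basic}(a), each opponent
of order $k$ has a best reply of order $k+1$. By the proof of Claim \ref{tight},
that reply earns 0. So ``always keep'' has $\Reg^k_T=0$. On the other hand, it
has $\Reg^0_T\ge T-\kappa$, as is shown by the opponent who gives in rounds
$2,\ldots,T$ exactly when the agent gave in round 1.

In the game of Claim \ref{counter}, for any fixed $k$, the optimal regret is
$6T+O(1)$ with pure strategies and $6T-5\log\log T+O(1)$ with mixed strategies.
Thus randomization is worth an unbounded amount, even though it does not raise
the payoff that the agent can guarantee in a single round.

\section{Conclusion}

We have given an optimal pure strategy for long repetitions of any
non-degenerate game, against opponents of any fixed order of rationality. It
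uses the competitive action in the first round, a maximin action in the middle,
and the rationality of the opponents only in the last $O(k)$ rounds. We have
also found the optimal regret of mixed strategies up to an additive $O(k)$.

Some questions remain. We describe the endgame as the solution of a finite
problem whose size does not depend on $T$, but we have not studied the
complexity of solving it. We have also not treated elimination by mixed
strategies, or the randomly drawn games of \cite[Theorem 5.3]{Ten}.

\end{document}
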